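\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Mean}{\mathrm{Mean}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Tight Statistical--Computational Gap in\\ Learning Halfspaces from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

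\begin{document}
\maketitle

\begin{abstract}
In learning from label proportions, examples arrive in bags of size $k$, and only the number of positive labels in each bag is revealed. We ask how many bags an efficient algorithm needs to learn a halfspace in $\RR^d$ to error $\epsilon$. With unlimited computation, $\tilde O(d+d/(k\epsilon))$ bags are enough. For Gaussian inputs, we show that the answer for efficient algorithms depends on the mass $p$ of the smaller class. We give a polynomial-time algorithm that uses $\tilde O(d/p)+O(d/(k\epsilon))$ bags, and we prove that statistical query algorithms need $\tilde\Omega(d/p)$ bags. Thus aggregation is almost free for balanced classes, while for a rare class it costs a factor of up to $k$ for computational reasons alone. The same lower bound shows that the linear dependence on the bag size in multiple-instance learning is unavoidable for statistical query algorithms. We also give an efficient learner for arbitrary distributions with bounded disagreement coefficient, and an exponential gap against all polynomial-time learners under the partite planted clique conjecture.
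\end{abstract}

\section{Introduction}

Labels are often available only in aggregate. Election results are reported by precinct, laboratory samples are pooled, and advertising systems release conversion counts in place of individual outcomes. Learning from label proportions (LLP) \citep{quadrianto,yu} models these situations. The learner sees bags of $k$ instances and the number of positives in each bag, and must classify single instances.

A basic question is how many labeled examples one bag is worth. A recent line of work studies it for bags of independent instances \citep{easy,li,busa,applebaum}. For a realizable class of VC dimension $d$, the best bounds in these papers are about $d/\epsilon$ bags, so a bag plays the role of one example. A noiseless count can carry much more information. Any hypothesis that reproduces $\tilde O(d+d/(k\epsilon))$ counts has error at most $\epsilon$ (Proposition~\ref{prop:info}), so a bag can be worth about $k$ examples. However, matching counts with a halfspace is NP-hard in the worst case \citep{saket}, and the known efficient algorithms for Gaussian inputs use $\poly(d,k,1/\epsilon)$ bags \citep{brahmbhatt}. Multiple-instance learning, where one sees only whether the count is positive, has an older version of the same discrepancy. Its sample complexity is logarithmic in $k$ \citep{sabato}, while the efficient learners of Blum and Kalai \citep{blumkalai} use a number of bags at least linear in $k$. To our knowledge, it has been open in both models whether efficient algorithms for halfspaces can attain the statistical rate.

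We answer this question up to logarithmic factors for Gaussian inputs, with the lower bound holding in the statistical query (SQ) model. Let $p$ be the mass of the smaller class. Our contributions are the following.
\begin{itemize}
\item We give a polynomial-time algorithm that learns any halfspace from $\tilde O(d/p)+O(d/(k\epsilon))$ Gaussian bags. For balanced classes and $k\ge1/\epsilon$, the error falls geometrically in the number of bags.
\item We prove that SQ algorithms with polynomially many queries need $\tilde\Omega(d/p)$ bags, and that all algorithms need $\tilde\Omega(d/(k\epsilon))$. For efficient SQ learners, a bag is therefore worth $\tilde\Theta(\min\{k,p/\epsilon\})$ labeled examples. For multiple-instance learning we obtain a gap of $\tilde\Theta(dk)$ against $O(d\log k)$.
\item We extend both phenomena beyond Gaussian inputs. Every SQ-learnable class with an efficient consistency procedure can be learned from $O(d/(k\epsilon))$ bags after a burn-in that is polynomial in $d$, $\log k$ and the disagreement coefficient. For short conjunctions, $O(\log^3k)$ bags suffice statistically, but polynomial time requires $k^{1-o(1)}$ bags under the partite planted clique conjecture.
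\end{itemize}

\begin{table}[t]
\centering
\caption{Number of bags for learning a halfspace to error $\epsilon$ with constant confidence. In \citep{brahmbhatt} the bags are conditioned on a prescribed count. The coefficient $\theta$ is defined in Section~\ref{sec:general}; in the last row, instances have $\poly(d)$ bits.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
 & Bags & Inputs & Computation\\
\midrule
Li et al.\ \citep{li} & $\tilde O(d/\epsilon)$ & any & unrestricted\\
Count matching (Prop.~\ref{prop:info}) & $\tilde O(d+d/(k\epsilon))$ & any & unrestricted\\
Brahmbhatt et al.\ \citep{brahmbhatt} & $\poly(d,k,1/\epsilon)$ & Gaussian & polynomial time\\
\midrule
Theorem~\ref{thm:upper} & $\tilde O(d/p)+O(d/(k\epsilon))$ & Gaussian & polynomial time\\
Theorem~\ref{thm:sq} & $\tilde\Omega(d/p)$ & Gaussian & polynomially many SQs\\
Theorem~\ref{thm:general} & $\poly(d,\theta,\log k)+O(d/(k\epsilon))$ & any & polynomial time\\
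\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} places these bounds next to earlier ones.

\medskip\noindent\textbf{Notation:} We write $\varphi$ for the standard normal density, $\bar\Phi(t)=\int_t^\infty\varphi$ for its tail, and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ suppress factors polylogarithmic in $d$, $k$, $1/p$ and $1/\epsilon$.

\section{Related Work}

Unbiased loss estimates for LLP were developed in \citep{easy}. Li et al.\ \citep{li} obtained rates that are nearly optimal in $d$ and $\epsilon$, and analyzed count matching in the realizable case. The dependence on $k$ was improved in \citep{busa,applebaum} by centering the bag statistics, and our variance bound uses the same device. More general bag mechanisms are considered in \citep{ma}. Hardness results such as \citep{saket} concern adversarial bags. Our bags are random and the problem is solvable in polynomial time, so the question is how much data this takes.

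A count is the output of a non-overlapping convolutional layer with threshold activation and sum pooling. Such layers can be trained by replacing the derivative of the activation with a surrogate \citep{goel,cao,yin}. Our initial statistic is a centered form of the approximate gradient of Cao and Gu \citep{cao}, and we use the same cancellation of cross terms between independent patches. Their guarantee is for Lipschitz activations and gives error of order $n^{-1/2}$ from $n$ samples. Restricting updates to a shrinking band comes from margin-based active learning \citep{bbz,abl}, and localized first moments are used in \citep{dks}. Our learner for general distributions simulates the active learning scheme of Cohn, Atlas and Ladner \citep{cal}, whose analysis by the disagreement coefficient is due to Hanneke \citep{hanneke07}. A rare class is also an obstacle in pool-based active learning \citep{dkm}. That obstacle is information-theoretic, whereas ours is computational.

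The SQ model is due to Kearns \citep{kearns}, and we use the oracle of Feldman et al.\ \citep{fgrvx}. We bound the moments of a query over a random hidden direction by a tensor power argument, as in \citep{dkrs}. The ingredient specific to LLP is an exact formula for the correlation of two bag distributions, which gives a bound independent of $k$ for nearly orthogonal directions.

\section{The Label Proportion Model}\label{sec:model}

Let $\cD$ be a distribution on instances, and let $f$ be a $\{0,1\}$-valued target in a class $\cH$. A \emph{bag} is a tuple $(x_1,\ldots,x_k,y)$, where the $x_j$ are independent draws from $\cD$ and
\[
y=\sum_{j=1}^k f(x_j).
\]
The learner receives independent bags and outputs a classifier $h$, not necessarily in $\cH$. Its error is $\err(h)=\PP_{x\sim\cD}(h(x)\ne f(x))$. Throughout, $\epsilon,\delta\in(0,1/2]$. Our benchmark is the following consequence of the usual VC argument.

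\begin{proposition}\label{prop:info}
Let $\cH$ have VC dimension $V\ge1$, and let $n\ge C(1+1/(k\epsilon))(V\log(k/\epsilon)+\log(1/\delta))$. With probability at least $1-\delta$, every $h\in\cH$ that reproduces the counts of $n$ bags has $\err(h)\le\epsilon$.
\end{proposition}

Our sharpest results concern the following setting.

\begin{assumption}\label{ass:gauss}
$\cD=N(0,I_d)$ and $f(x)=\ind[w^{*\top}x\ge t]$, for an unknown unit vector $w^*$ and an unknown $t\in\RR$. We put $p=\bar\Phi(|t|)$ and $\lambda=1+|t|$.
\end{assumption}

\section{Localized Residual Descent}\label{sec:alg}

\subsection{Algorithm Description}

The algorithm correlates the residual, which is the observed count minus the predicted count, with a sum of features of the bag. If the current error is of order $\mu$, the residual has variance $O(k\mu)$. We sum only over instances in a band of mass $O(\mu)$ around the current boundary, so the second factor also has variance $O(k\mu)$. The noise then shrinks at the same rate as the signal, and about $d$ bags halve the error as long as $\mu\ge1/k$.

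We estimate means with the polynomial-time estimator of Hopkins \citep{hopkins}; see also \citep{cfb}. Given $n\ge C\log(1/\delta)$ independent copies of a vector $Z\in\RR^{d}$ with covariance at most $vI$, it returns a vector $\Mean_{n,\delta}(Z)$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:mean}
\|\Mean_{n,\delta}(Z)-\EE Z\|\le C\sqrt{v(d+\log(1/\delta))/n}.
\end{equation}
In Algorithm~\ref{alg}, each call uses fresh bags and $C_0$ is a large absolute constant.

\begin{algorithm}[h]
\caption{Localized Residual Descent}\label{alg}
\begin{algorithmic}
\REQUIRE Accuracy $\epsilon$, confidence $\delta$, a lower bound $p_0\le p$.
\STATE $n_*=\lceil C_0(d+\log(1/\delta))\log(1/p_0)/p_0\rceil$
\STATE $\hat\nu=\Mean_{n_*,\delta/4}(y/k)$, \quad $\hat g=\Mean_{n_*,\delta/4}\big(k^{-1}(y-k\hat\nu)\sum_jx_j\big)$
\STATE $w_0=\hat g/\|\hat g\|$, \quad $s_0=\bar\Phi^{-1}(\hat\nu)$, \quad $\sigma_i=2^{-i}\cdot10^{-3}/(1+|s_0|)$ for $i\ge0$
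\STATE $T=\min\{i\ge0:4\sigma_i\varphi(s_0)\le\epsilon\}$
\FOR{$i=0,\ldots,T-1$}
\STATE $\delta_i=\delta/(8(T-i)^2)$, \quad $n_i=\big\lceil C_0(d+\log(1/\delta_i))\big(1+1/(k\sigma_i\varphi(s_0))\big)\big\rceil$
\STATE For a bag, let $R=y-\sum_j\ind[w_i^\top x_j\ge s_i]$ and $Z=\sum_j\ind[|w_i^\top x_j-s_i|\le5\sigma_i]\,(I-w_iw_i^\top)x_j$
\STATE $\hat\nu=\Mean_{n_i,\delta_i}(R/k)$, \quad $\hat g=\Mean_{n_i,\delta_i}\big(k^{-1}(R-k\hat\nu)Z\big)$
\STATE $u=w_i+\hat g/\varphi(s_i)$, \quad $w_{i+1}=u/\|u\|$, \quad $s_{i+1}=\bar\Phi^{-1}(\bar\Phi(s_i)+\hat\nu)$
\ENDFOR
\ENSURE $h(x)=\ind[w_T^\top x\ge s_T]$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:gauss} hold, let $k\ge1$, and put $\ell=\log_2(1/\epsilon)$. With probability at least $1-\delta$, Algorithm~\ref{alg} runs in polynomial time, uses at most
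\[
C\Big(d+\log\frac{\ell}{\delta}\Big)\Big(\frac{\log(1/p_0)}{p_0}+\ell\Big)+C\,\frac{d+\log(1/\delta)}{k\epsilon}
\]
bags, and returns a halfspace with error at most $\epsilon$.
\end{theorem}

\begin{remark}
The last term corresponds to $O((d+\log(1/\delta))/\epsilon)$ instances. This is the optimal number when every instance carries its own label \citep{long}. The input $p_0$ is a convenience, since the average count estimates $p$ within a factor of two from $\tilde O(1+1/(kp))$ bags.
\end{remark}

\subsection{General Classes and Distributions}\label{sec:general}

\begin{assumption}\label{ass:general}
Instances have at most $d$ bits, and $\cH$ has VC dimension $V\le d$. There is a polynomial-time procedure that finds a member of $\cH$ consistent with given labeled examples, or reports that none exists. Moreover, under every distribution, $\cH$ is learnable to error $\alpha$ in time $\poly(d,1/\alpha)$ from estimates of expectations $\EE\psi(x,f(x))$, where $\psi$ takes values in $[0,1]$ and the tolerance is $1/\poly(d,1/\alpha)$.
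\end{assumption}

Conjunctions, decision lists, axis-parallel boxes and halfspaces all satisfy this assumption \citep{kearns,bfkv}. Let $\mathrm{DIS}(\alpha)$ be the set of instances misclassified by some $h\in\cH$ with $\err(h)\le\alpha$. Let $\theta\ge1$ be any number such that
\begin{equation}\label{eq:theta}
\cD(\mathrm{DIS}(\alpha))\le\max\{\theta\alpha,\,1/(4k)\}\qquad\text{for all }\alpha>0 .
\end{equation}
The disagreement coefficient of $f$ \citep{hanneke07} is one such number.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:general}, there is an algorithm that, given $\theta$, achieves error $\epsilon$ with probability at least $1-\delta$ from
\[
\poly(d,\theta,\log(2k),1/\delta)+C\,\frac{V+\log(1/\delta)}{k\epsilon}
\]
bags, in time $\poly(d,\theta,k,1/\epsilon,1/\delta)$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Both algorithms have a burn-in term that is absent from Proposition~\ref{prop:info}. We now show that such a term is necessary. An SQ algorithm submits functions $\psi$ of an \emph{entire bag}, with values in $[0,1]$. If $\EE\psi=\mu$, the oracle $\VSTAT(n)$ returns any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. This is the accuracy of an average over $n$ bags, and $n$ is what we mean by the number of bags of an SQ algorithm.

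\begin{theorem}\label{thm:sq}
There is an absolute constant $c>0$ with the following property. Let $p\in(0,1/2]$, $t=\bar\Phi^{-1}(p)$, $k\ge1$ and $J\ge2$, and suppose that
\begin{equation}\label{eq:sqcond}
\log J\cdot\log(kd/p)\cdot\log^2(1/p)\le cd,\qquad n\le\frac{c\,d}{p\,\log^2(1/p)\,\log J}.
\end{equation}
For every randomized algorithm that makes at most $J$ queries, there are a unit vector $w^*$ and a $\VSTAT(n)$ oracle for the bags of Assumption~\ref{ass:gauss} such that the output has error at least $p/2$ with probability at least $0.99$.
\end{theorem}

The remaining term of Theorem~\ref{thm:upper} is needed by every algorithm.

\begin{proposition}\label{prop:fano}
Let Assumption~\ref{ass:gauss} hold with $t$ known, $d\ge C$ and $\epsilon\le cp$. A learner that achieves error $\epsilon$ with probability $1/2$ for every $w^*$ uses at least $cd/(k\epsilon\log(1/\epsilon))$ bags.
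\end{proposition}

\begin{remark}
Algorithm~\ref{alg} accesses the data only through means of single-bag statistics, to the accuracy \eqref{eq:mean}. By \citep{feldman}, $\VSTAT$ supplies such estimates with logarithmic losses. The upper and lower bounds therefore match at $\tilde\Theta(d/p+d/(k\epsilon))$ for $\epsilon\le cp$ and $k$ polynomial in $d$. The gap to Proposition~\ref{prop:info} can be any polynomial. If $k=1/p=d^a$ and $\epsilon=p/4$, then $O(d\log d)$ bags determine the target, while efficient SQ algorithms need $\tilde\Theta(d^{1+a})$.
\end{remark}

In multiple-instance learning, the learner sees only $\ind[y\ge1]$ and must predict this bit on a new bag.

\begin{corollary}\label{cor:mil}
Let $2\le k\le\poly(d)$, and let Assumption~\ref{ass:gauss} hold with $t=\bar\Phi^{-1}(1/k)$. In multiple-instance learning, bag error $1/10$ is achievable from $O(d\log k)$ bags, and in polynomial time from $O(dk)$ bags. SQ algorithms with $\poly(d)$ queries need $\Omega(dk/(\log^2k\,\log d))$ bags.
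\end{corollary}

Our last result applies to all polynomial-time algorithms. In the partite planted clique problem, $N$ vertices are divided into $\kappa$ known parts of equal size. One must distinguish $G(N,1/2)$ from the same graph with a clique added on one uniformly chosen vertex from each part. We use the following weak form of the conjecture of Brennan and Bresler \citep{bb}: if $\kappa\le N^{1/2-\Omega(1)}$, then no randomized polynomial-time test has advantage $1/3$ for all large $N$.

\begin{theorem}\label{thm:pc}
Let $\cH$ consist of the monotone conjunctions of $\lceil3\log_2k\rceil$ variables on $\{0,1\}^k$. Under every distribution, $O(\log^3k)$ bags of size $k$ suffice for error $1/(10k)$ with probability $3/4$. Under the partite planted clique conjecture, no polynomial-time learner has this guarantee with $k^{1-\gamma}$ bags, for any fixed $\gamma\in(0,1)$.
\end{theorem}

\section{Proof of the Main Theory}\label{sec:proof}

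This section proves Theorems~\ref{thm:upper} and~\ref{thm:sq}. The lemmas are proved in Appendix~\ref{app:lemmas} and the other results in Appendix~\ref{app:rest}. For a unit vector $w$, write $f_w(x)=\ind[w^\top x\ge t]$. We begin with some Gaussian estimates.

\begin{lemma}\label{lem:gauss}
The following hold.
\begin{enumerate}
\item[(i)] $\lambda p/3\le\varphi(t)\le\lambda p$ and $\lambda^2\le C\log(1/p)$.
\item[(ii)] If $|s-t|\le1$, then $|\log(\varphi(s)/\varphi(t))|\le\lambda|s-t|$. If $\eta\le1/\lambda$ and $|\nu-\bar\Phi(t)|\le\eta\varphi(t)/3$, then $\nu\in(0,1)$ and $|\bar\Phi^{-1}(\nu)-t|\le\eta$.
\item[(iii)] If $w$ and $w'$ form an angle $\vartheta$, then $\PP(f_w\ne f_{w'})\le\varphi(t)\vartheta$. If $\vartheta\le1/\lambda$, then also $\PP(f_w\ne f_{w'})\ge\varphi(t)\vartheta/3$.
\item[(iv)] The correlation coefficient of $f_w$ and $f_{w'}$ is $r(w^\top w')$, where $r(\rho)=\sum_{j\ge1}a_j\rho^j$ and all $a_j\ge0$. Moreover, $a_1=\varphi(t)^2/(p(1-p))\le2\lambda^2p$, and $r(\rho_0)\le p$ for $\rho_0=1/(4\lambda^2)$.
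\end{enumerate}
\end{lemma}

\subsection{The Upper Bound}

The proof has three steps: a variance bound for the bag statistic, a formula for its mean, and a contraction estimate. The first step shows that the variance does not grow with $k$.

\begin{lemma}\label{lem:moment}
Let $(A_j,B_j)$, $j\le k$, be independent copies of a pair $(A,B)$ of real random variables with $|A|\le1$, $\EE A=\nu$ and $\EE B=0$. For $\hat\nu\in\RR$, let $G=k^{-1}(\sum_jA_j-k\hat\nu)\sum_jB_j$. Then $\EE G=\EE[AB]$ and
\[
\EE G^2\le\frac2k\,\EE[(A-\nu)^2B^2]+\big(6\Var(A)+2k(\hat\nu-\nu)^2\big)\EE B^2 .
\]
The first term on the right is at most $8\EE B^2/k$.
\end{lemma}

The mean of the localized statistic points exactly along the missing component of $w^*$.

\begin{lemma}\label{lem:stein}
Let $w$ be a unit vector, $\alpha=w^\top w^*$, $\beta=\sqrt{1-\alpha^2}$ and $h(x)=\ind[w^\top x\ge s]$. Then, with $\xi\sim N(0,1)$,
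\[
\EE\big[(f-h)(x)\,\ind[|w^\top x-s|\le5\sigma]\,(I-ww^\top)x\big]=\varphi(t)\,\PP(|\alpha t+\beta\xi-s|\le5\sigma)\,(w^*-\alpha w).
\]
\end{lemma}

Call the iterate $i$ \emph{accurate} if $\|w_i-w^*\|\le\sigma_i$, $|s_i-t|\le\sigma_i$ and $\sigma_i\le0.002/\lambda$.

\begin{lemma}\label{lem:init}
Iterate $0$ is accurate with probability at least $1-\delta/2$.
\end{lemma}

\begin{lemma}\label{lem:step}
Suppose that iterates $0$ and $i$ are accurate. Then $\ind[w_i^\top x\ge s_i]$ has error at most $3\sigma_i\varphi(t)$. If $i<T$, then iterate $i+1$ is accurate with conditional probability at least $1-2\delta_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $2\sum_i\delta_i\le\delta/2$. By Lemmas~\ref{lem:init} and~\ref{lem:step}, all iterates are accurate with probability at least $1-\delta$. On this event $\varphi(s_0)/\varphi(t)\in[0.99,1.01]$, so the final error is at most $3\sigma_T\varphi(t)\le4\sigma_T\varphi(s_0)\le\epsilon$.

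Lemma~\ref{lem:gauss}(i) gives $4\sigma_0\varphi(s_0)\le0.01p$, and hence $T\le\ell$. For $i<T$, the minimality of $T$ gives $\sigma_i\varphi(s_0)>2^{T-i}\epsilon/8$. Substituting $j=T-i$,
\[
\sum_{i<T}n_i\le C\sum_{j=1}^T\Big(d+\log\frac{j}{\delta}\Big)\Big(1+\frac{2^{-j}}{k\epsilon}\Big)
\le C\ell\Big(d+\log\frac\ell\delta\Big)+C\,\frac{d+\log(1/\delta)}{k\epsilon}.
\]
The algorithm uses $2n_*+2\sum_in_i$ bags, which proves the bound.
\end{proof}

\subsection{The Statistical Query Lower Bound}

Here $t\ge0$. Let $P_w$ be the law of a bag labeled by $f_w$. Let $P_0$ be the law under which the instances are Gaussian and $y\sim\mathrm{Bin}(k,p)$ is independent of them. Inner products are taken in $L^2(P_0)$. Decompose the likelihood ratio as
\[
\Lambda_w=\frac{dP_w}{dP_0}=1+\sqrt{a_1}\,w^\top W+M_w,\qquad
W=\frac{y-kp}{\sqrt{kp(1-p)}}\cdot\frac1{\sqrt k}\sum_jx_j ,
\]
which defines $M_w$. We separate the linear term because a bound through pairwise correlations alone would lose a factor $\sqrt d$.

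\begin{lemma}\label{lem:kernel}
For $\rho=w^\top w'$ we have $\langle\Lambda_w,\Lambda_{w'}\rangle=\sum_{l=0}^kr(\rho)^l$ and
\[
\langle M_w,M_{w'}\rangle=\Gamma(\rho):=\sum_{l=1}^kr(\rho)^l-a_1\rho .
\]
Moreover, $|\Gamma(\rho)|\le k$ for all $\rho\in[-1,1]$, and $|\Gamma(\rho)|\le32p\lambda^4\rho^2$ for $|\rho|\le\rho_0$.
\end{lemma}

As a consequence, a fixed query barely distinguishes $P_w$ from $P_0$ for most $w$.

\begin{lemma}\label{lem:query}
Let $q\ge2$ be an even integer with $q\log(kd/p)\le d/(32\lambda^4)$. Let $\psi$ be a bounded function of a bag, and let $w$ be uniform on the unit sphere. With probability at least $1-e^{-q}$,
\[
|\EE_{P_w}\psi-\EE_{P_0}\psi|^2\le900\,\frac{p\lambda^4q}{d}\,\Var_{P_0}(\psi).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $q$ be the least even integer above $\log(100(J+1))$. By Lemma~\ref{lem:gauss}(i) and \eqref{eq:sqcond} with $c$ small, Lemma~\ref{lem:query} applies and
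\begin{equation}\label{eq:small}
900\,p\lambda^4q/d\le1/(2n),\qquad 900\,\lambda^4q/d\le1/400 .
\end{equation}
The oracle answers a query $\psi$ with $\mu_0=\EE_{P_0}\psi$ when this is a legal answer, and with $\mu_w=\EE_{P_w}\psi$ otherwise. Suppose that the conclusion of Lemma~\ref{lem:query} holds for $\psi$, and put $\Delta=|\mu_w-\mu_0|$. Then
\[
\Delta^2\le\frac{\mu_0(1-\mu_0)}{2n}\le\frac{\mu_w(1-\mu_w)+\Delta}{2n}\le\frac{\max\{\mu_w(1-\mu_w),\Delta\}}{n},
\]
so $\mu_0$ is legal.

Fix the coins of the algorithm and run it with the answers $\mu_0$. This yields at most $J$ queries and an output $h$, none of which depend on $w$. For uniform $w$, the real execution is identical with probability at least $1-Je^{-q}$.

Now apply Lemma~\ref{lem:query} with bag size one to $\psi(x,y)=h(x)y$. Its mean under $P_0$ is $p\,\EE h$ and its variance is at most $p$. By \eqref{eq:small}, with probability at least $1-e^{-q}$ we have $\EE[hf_w]\le p\,\EE h+p/20$. Since $p\le1/2$, it follows that
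\[
\PP(h\ne f_w)=\EE h+p-2\EE[hf_w]\ge p/2 .
\]
The total failure probability is at most $(J+1)e^{-q}\le0.01$. Averaging over the coins and then fixing $w^*$ completes the proof.
\end{proof}

\section{Conclusions and Future Work}

For Gaussian halfspaces, efficient SQ learning from label proportions takes $\tilde\Theta(d/p+d/(k\epsilon))$ bags. The difficulty lies in locating the rare class. Once it has been located roughly, an efficient learner gains as much from each bag as an unrestricted one, up to logarithmic factors. Our Gaussian lower bound is restricted to the SQ model, and deriving it from a standard hardness assumption remains open. It would also be interesting to find the right power of $\theta$ in Theorem~\ref{thm:general}, and to treat noisy counts.

\appendix

\section{Proofs of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

We use twice that $\|u/\|u\|-w^*\|\le2\|u-w^*\|$ for every $u\ne0$.

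\subsection{Proof of Lemma~\ref{lem:gauss}}

(i) The ratio $\varphi(t)/p=\EE[\xi\mid\xi\ge|t|]$ lies between $\max\{|t|,\sqrt{2/\pi}\}\ge\lambda/3$ and $|t|+1$, by the standard bounds on Mills' ratio. The second claim follows from $p\le\frac12e^{-t^2/2}$.

(ii) We have $|s^2-t^2|/2\le\lambda|s-t|$. In particular $\varphi\ge\varphi(t)/e$ on $[t-\eta,t+\eta]$. Hence the image of this interval under $\bar\Phi$ contains every number within $\eta\varphi(t)/3$ of $\bar\Phi(t)$.

(iii) By Plackett's identity \citep{plackett}, the derivative of $\EE[f_wf_{w'}]$ with respect to $\rho=w^\top w'$ is
\begin{equation}\label{eq:plackett}
\frac{\exp(-t^2/(1+\rho))}{2\pi\sqrt{1-\rho^2}} .
\end{equation}
Integrating from $\cos\vartheta$ to $1$ gives
\[
\PP(f_w\ne f_{w'})=\sqrt{2/\pi}\,\varphi(t)\int_0^\vartheta\exp\big(-t^2\tan^2(\tau/2)/2\big)\,d\tau .
\]
The integrand is at most $1$, and it is at least $e^{-1/2}$ for $\tau\le1/\lambda$.

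(iv) The Hermite expansion gives the power series, where $a_j$ is the squared $j$th coefficient of the standardized function $f_w$. The value of $a_1$ follows from $\EE[f_w(x)x]=\varphi(t)w$. On $[0,\rho_0]$, the expression \eqref{eq:plackett} is at most $\varphi(t)^2e^{1/4}/\sqrt{15/16}\le2\lambda^2p^2$. Therefore $r(\rho_0)\le(2/p)\cdot2\lambda^2p^2\rho_0=p$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Terms with different indices have mean zero, so $\EE G=\EE[(A-\hat\nu)B]=\EE[AB]$. Put $\bar A=A-\nu$ and $G_0=k^{-1}\sum_j\bar A_j\sum_jB_j$. In the expansion of $\EE G_0^2$, a term vanishes if some index occurs exactly once. Thus
\[
k^2\,\EE G_0^2=k\,\EE[\bar A^2B^2]+k(k-1)\big(\EE\bar A^2\,\EE B^2+2(\EE[\bar AB])^2\big).
\]
By Cauchy--Schwarz, $\EE G_0^2\le\EE[\bar A^2B^2]/k+3\Var(A)\EE B^2$. Finally $G=G_0+(\nu-\hat\nu)\sum_jB_j$, so $\EE G^2\le2\EE G_0^2+2k(\nu-\hat\nu)^2\EE B^2$. The last claim holds because $|\bar A|\le2$. \qed

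\subsection{Proof of Lemma~\ref{lem:stein}}

The vector $(I-ww^\top)x$ is centered and independent of $z=w^\top x$. Hence the term containing $h$ vanishes, and both sides vanish if $\beta=0$. Otherwise write $w^*=\alpha w+\beta e$, with $e$ a unit vector orthogonal to $w$. Only the component along $e$ can have nonzero mean, and $\EE[f(x)\,e^\top x\mid z]=\varphi((t-\alpha z)/\beta)$. We also have $\varphi(z)\varphi((t-\alpha z)/\beta)=\varphi(t)\varphi((z-\alpha t)/\beta)$. The expectation therefore equals
\[
e\,\varphi(t)\int_{|z-s|\le5\sigma}\varphi\Big(\frac{z-\alpha t}{\beta}\Big)dz=\beta e\,\varphi(t)\,\PP(|\alpha t+\beta\xi-s|\le5\sigma),
\]
and $\beta e=w^*-\alpha w$. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

Assume that both calls satisfy \eqref{eq:mean}. In this proof and the next, $c_0$ denotes a constant that can be made arbitrarily small by increasing $C_0$. Put $\eta=10^{-3}/(2\lambda)$ and $\nu=\bar\Phi(t)$.

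Since $\Var(y/k)\le p/k$, we have $|\hat\nu-\nu|\le c_0p/\sqrt k$. Parts (i) and (ii) of Lemma~\ref{lem:gauss} then give $|s_0-t|\le\eta$.

For a unit vector $e$, apply Lemma~\ref{lem:moment} with $A=f(x)$ and $B=e^\top x$. With $z=w^{*\top}x$ we have $\EE[B^2\mid z]\le1+z^2$. Also $(A-\nu)^2$ is at most $1$ on the smaller class and equals $p^2$ on the larger one. Hence
\[
\EE[(A-\nu)^2B^2]\le2p+|t|\varphi(t)+2p^2\le3\lambda^2p .
\]
The statistic defining $\hat g$ thus has mean $\varphi(t)w^*$ and covariance at most $14\lambda^2p\,I$. By \eqref{eq:mean} and Lemma~\ref{lem:gauss}(i), $\|\hat g-\varphi(t)w^*\|\le c_0p\le\eta\varphi(t)/2$. So $\|w_0-w^*\|\le\eta$. Finally $\lambda/2\le1+|s_0|\le2\lambda$, which gives $\eta\le\sigma_0\le0.002/\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Drop the index $i$, and put $\mu=\sigma\varphi(t)$ and $h(x)=\ind[w^\top x\ge s]$. The angle between $w$ and $w^*$ is at most $\pi\sigma/2$. By parts (ii) and (iii) of Lemma~\ref{lem:gauss},
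\[
\err(h)\le(\pi/2)\mu+1.01\mu\le3\mu,\qquad\PP(|w^\top x-s|\le5\sigma)\le11\mu .
\]
Assume that both calls of the iteration satisfy \eqref{eq:mean}. Note that $n_i\ge\frac12C_0(d+\log(1/\delta_i))(1+1/(k\mu))$.

\emph{The threshold.} The variable $R/k$ has mean $\nu=\bar\Phi(t)-\bar\Phi(s)$ and variance at most $3\mu/k$. Hence $|\hat\nu-\nu|\le c_0\min\{\mu,\sqrt{\mu/k}\}$. Lemma~\ref{lem:gauss}(ii) gives $|s_{i+1}-t|\le\sigma/2$.

\emph{The direction.} For a unit vector $e$, apply Lemma~\ref{lem:moment} with
\[
A=(f-h)(x),\qquad B=\ind[|w^\top x-s|\le5\sigma]\,e^\top(I-ww^\top)x .
\]
The two factors of $B$ are independent, so $\EE B=0$ and $\EE B^2\le11\mu$. The statistic defining $\hat g$ therefore has variance at most
\[
(8/k+18\mu+2\mu)\cdot11\mu\le220\mu^2(1+1/(k\mu))
\]
in every direction. Writing $g$ for its mean, we get $\|\hat g-g\|\le\mu/10$.

In Lemma~\ref{lem:stein} we have $1-\alpha\le\sigma^2/2$, $\beta\le\sigma$ and $|\alpha t-s|\le|t|\sigma^2/2+\sigma\le2\sigma$. The probability there is thus at least $\PP(|\xi|\le3)\ge0.997$. It follows that $g/\varphi(s)=\zeta(w^*-\alpha w)$ with $|\zeta-1|\le0.01$. Consequently
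\[
\|u-w^*\|=\Big\|(1-\alpha)w+(\zeta-1)(w^*-\alpha w)+\frac{\hat g-g}{\varphi(s)}\Big\|\le\frac{\sigma^2}2+0.01\sigma+0.11\sigma\le\frac\sigma4 ,
\]
and so $\|w_{i+1}-w^*\|\le\sigma/2$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $\chi_w=(f_w-p)/\sqrt{p(1-p)}$ and $Y_w=\sum_jf_w(x_j)$. For $0\le l\le k$, the expression
\[
\binom kl^{-1/2}\sum_{S\subseteq[k],\,|S|=l}\ \prod_{j\in S}\chi_w(x_j)
\]
is symmetric in the labels. It therefore equals $K_l(Y_w)$, for a function $K_l$ that does not depend on $w$ (a normalized Krawtchouk polynomial). By independence of the instances,
\[
\EE[K_l(Y_w)K_{l'}(Y_{w'})]=\ind[l=l']\,r(\rho)^l .
\]
Taking $w=w'$ shows that $K_0,\ldots,K_k$ form an orthonormal basis of $L^2(\mathrm{Bin}(k,p))$. Hence
\[
\Lambda_w=\frac{\ind[Y_w=y]}{\PP(\mathrm{Bin}(k,p)=y)}=\sum_{l=0}^kK_l(y)K_l(Y_w).
\]
Under $P_0$ the count is independent of the instances, and the first identity follows.

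The coordinates of $W=K_1(y)\,k^{-1/2}\sum_jx_j$ are centered and orthonormal under $P_0$. Also $\langle\Lambda_w,w'^\top W\rangle=\EE[\chi_w(x)\,w'^\top x]=\sqrt{a_1}\,\rho$. Expanding $\langle M_w,M_{w'}\rangle$ now gives the second identity.

By Lemma~\ref{lem:gauss}(iv), $\Gamma$ is a power series with nonnegative coefficients and no constant or linear term. Thus $|\Gamma(\rho)|\le\Gamma(1)\le k$. For $|\rho|\le\rho_0$,
\[
|\Gamma(\rho)|\le\frac{\rho^2}{\rho_0^2}\,\Gamma(\rho_0)\le\frac{\rho^2}{\rho_0^2}\cdot\frac p{1-p}\le32p\lambda^4\rho^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:query}}

Let $\bar\psi=\psi-\EE_{P_0}\psi$ and $v=\Var_{P_0}(\psi)$. Then
\[
\EE_{P_w}\psi-\EE_{P_0}\psi=\sqrt{a_1}\,w^\top\EE_{P_0}[\bar\psi W]+\langle\bar\psi,M_w\rangle .
\]
We bound the $L^q$ norm of each term as a function of $w$. For independent uniform $w,w'$, the overlap $\rho=w^\top w'$ satisfies $\EE\rho^{m}\le(m/d)^{m/2}$ for even $m$, and $\PP(|\rho|>\rho_0)\le2e^{-d\rho_0^2/2}$.

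By Bessel's inequality, $\|\EE_{P_0}[\bar\psi W]\|^2\le v$. The first term thus has norm at most $\sqrt{a_1vq/d}\le\sqrt{2vp\lambda^2q/d}$.

For the second term, Cauchy--Schwarz in $L^2(P_0^{\otimes q})$ gives
\[
\EE_w\langle\bar\psi,M_w\rangle^q=\big\langle\bar\psi^{\otimes q},\,\EE_wM_w^{\otimes q}\big\rangle\le v^{q/2}\big(\EE\,\Gamma(\rho)^q\big)^{1/2}.
\]
By Lemma~\ref{lem:kernel} and the hypothesis on $q$,
\[
\EE\,\Gamma(\rho)^q\le\Big(\frac{64p\lambda^4q}d\Big)^q+2k^qe^{-d/(32\lambda^4)}
\le\Big(\frac{64p\lambda^4q}d\Big)^q+2\Big(\frac pd\Big)^q\le\Big(\frac{66p\lambda^4q}d\Big)^q .
\]
The two norms add up to at most $10\sqrt{vp\lambda^4q/d}$. By Markov's inequality, the difference of means exceeds three times this value with probability at most $3^{-q}$. \qed

\section{Proofs of Results in Sections~\ref{sec:model}--\ref{sec:lower}}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:info}}

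Let $\err(h)>\epsilon$. Condition on the set of positions in a bag where $h$ and $f$ disagree. The differences $f-h$ at these positions are independent and identically distributed signs. If the set is nonempty, they sum to zero with probability at most $1/2$. So $h$ predicts a wrong count with probability at least
\[
\tfrac12\big(1-(1-\epsilon)^k\big)\ge\eta:=\min\{1,k\epsilon\}/4 .
\]
By Sauer's lemma, the events ``$h$ predicts a wrong count'' form at most $(2enk/V)^V$ patterns on $2n$ bags. The $\eta$-net theorem \citep{behw} bounds the failure probability by $2(2enk/V)^V2^{-\eta n/2}$ for $n\ge8/\eta$. This is at most $\delta$ for the stated $n$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

We maintain a set $S$ of correctly labeled examples, initially empty. Let $U$ be the set of instances on which the members of $\cH$ consistent with $S$ do not all agree, and let $\mu=\cD(U)$. Two calls to the consistency procedure decide whether $x\in U$, and they give $f(x)$ if $x\notin U$. For each bag we can therefore compute the number of positives that lie in $U$.

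The algorithm runs for at most $\lceil\log_2(4k)\rceil$ rounds, followed by a final phase. Each step below is allowed failure probability $\delta'=c\delta/\log(4k)$.

\emph{Stopping test.} A bag misses $U$ with probability $(1-\mu)^k$. This is at least $3/4$ if $\mu\le1/(4k)$, and less than $0.61$ if $\mu\ge1/(2k)$. So $O(\log(1/\delta'))$ bags give a test that stops only if $\mu\le1/(2k)$ and continues only if $\mu>1/(4k)$. We run it before each round.

\emph{Simulating a query.} Let $\mu>1/(4k)$, and let $\psi$ be a query for the conditional distribution $\cD|_U$. Put $A=f\ind_U$ and $B=(\psi(\cdot,1)-\psi(\cdot,0))\ind_U$. The required value is
\[
\frac{\EE[\psi(x,0)\ind_U(x)]+\mathrm{Cov}(A,B)+\EE A\,\EE B}{\mu}.
\]
The bag averages of $\ind_U$, $\psi(\cdot,0)\ind_U$, $A$ and $B$ are observable, and each has variance at most $\mu/k\le4\mu^2$. For the covariance, take two independent bags and apply Lemma~\ref{lem:moment} to the differences $A(x_j)-A(x_j')$ and $B(x_j)-B(x_j')$, with $\hat\nu=0$. The resulting statistic is observable. It has mean $2\,\mathrm{Cov}(A,B)$ and second moment at most $(8/k+12\mu)\cdot2\mu=O(\mu^2)$. By \eqref{eq:mean}, all five quantities can be estimated within $c\tau\mu$ from $O(\tau^{-2}\log(1/\delta''))$ bags, with failure probability $\delta''$. This answers the query with tolerance $\tau$, at a cost independent of $k$ and $\mu$. We take $\delta''$ to be $\delta'$ divided by the number of queries.

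\emph{One round.} Let $m=\lceil C\theta(V\log(2\theta)+\log(1/\delta'))\rceil$. Run the SQ learner on $\cD|_U$ with target error $\delta'/m$. A bag meets $U$ with probability more than $1/5$, so $O(m)$ fresh bags supply $m$ independent points from $\cD|_U$. Label them with the learned classifier and add them to $S$. All these labels are correct with probability at least $1-\delta'$.

By the VC bound, every $h\in\cH$ consistent with the enlarged set has error at most $1/(2\theta)$ on $\cD|_U$. It has no error outside $U$, so $\err(h)\le\mu/(2\theta)$. By \eqref{eq:theta}, the new value of $\mu$ is at most $\max\{\mu/2,1/(4k)\}$. The test therefore stops within the stated number of rounds, after $\poly(d,\theta,\log(2k),1/\delta)$ bags.

\emph{Final phase.} Now $\mu\le1/(2k)$. A bag has exactly one point in $U$ with probability $k\mu(1-\mu)^{k-1}\ge k\mu/2$. This point has law $\cD|_U$, and the count reveals its label. Draw $\lceil C(V+\log(1/\delta))/(k\epsilon)\rceil$ bags and give the revealed examples to Hanneke's learner \citep{hanneke16}. That learner takes a majority vote of polynomially many consistent hypotheses, and it reaches error $\alpha$ with probability $1-\delta/4$ from $O((V+\log(1/\delta))/\alpha)$ examples. Output its prediction on $U$ and the inferred label elsewhere.

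If $\mu\le\epsilon$, the error is at most $\epsilon$ in any case. Otherwise, by the Chernoff bound, at least $(C/4)(V+\log(1/\delta))\mu/\epsilon$ labels are revealed with probability $1-\delta/4$. The error on $\cD|_U$ is then at most $\epsilon/\mu$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:fano}}

Put $\eta=13\epsilon/\varphi(t)$. By Lemma~\ref{lem:gauss}(i), $\eta\le1/(2\lambda)$ when $c$ is small. Fix a unit vector $w$. Choose $\exp(\Omega(d))$ unit vectors $e_i$ orthogonal to $w$ with pairwise distances at least $1$, and let $v_i=w\cos\eta+e_i\sin\eta$.

The pairwise angles of the $v_i$ lie in $[\eta/2,2\eta]$. By Lemma~\ref{lem:gauss}(iii), any two of the targets $f_{v_i}$ disagree with probability more than $2\epsilon$. A successful learner therefore identifies a uniformly random index $i$. Each $f_{v_i}$ disagrees with $f_w$ with probability at most $13\epsilon$. Given the instances, even the $nk$ individual labels thus have entropy $O(nk\epsilon\log(1/\epsilon))$. The instances are independent of $i$, so Fano's inequality shows that this quantity is $\Omega(d)$. \qed

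\subsection{Proof of Corollary~\ref{cor:mil}}

The bag classifiers induced by halfspaces have VC dimension $O(d\log k)$ \citep{sabato}, which gives the first claim.

For the second claim, the vector $k^{-1}\ind[y\ge1]\sum_jx_j$ has covariance at most $I/k$ and mean $(1-1/k)^{k-1}\varphi(t)w^*$. By \eqref{eq:mean}, $n$ bags estimate $w^*$ up to an angle $O(\sqrt{d/(kn)}/\varphi(t))$. By Lemma~\ref{lem:gauss}(iii) and a union bound over the bag, the bag error is $O(\sqrt{dk/n})$.

For the lower bound, note that every query in this model is also an LLP query. Repeat the proof of Theorem~\ref{thm:sq} with $p=1/k$. In the last step, apply Lemma~\ref{lem:query} with bag size $k$ to the indicator that the output mispredicts $\ind[y\ge1]$. Under $P_0$ its mean is at least $1/4$, because $(1-1/k)^k\in[1/4,1/e]$. By \eqref{eq:small}, its mean under $P_w$ is at least $1/5$. \qed

\subsection{Proof of Theorem~\ref{thm:pc}}

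The class has VC dimension $O(\log^2k)$, so the upper bound follows from Proposition~\ref{prop:info}.

Suppose that a polynomial-time learner succeeds with $n=\lceil k^{1-\gamma}\rceil$ bags. Put $L=\lceil3\log_2k\rceil$ and $m=\lfloor k/L\rfloor$. Consider a graph with $\kappa=L+2n+1$ parts of size $m$. Then $N=\kappa m$ satisfies $\kappa\le N^{1/2-\Omega(1)}$. Assign to each vertex outside the first $L$ parts a vector in $\{0,1\}^k$: its adjacencies to the $Lm$ vertices of those parts, followed by fresh random bits.

To build a bag, draw $y\sim\mathrm{Bin}(k,1/k)$ and take the vectors of $y$ unused parts. Add $k-ym$ uniform vectors, shuffle, and attach the count $y$. Build $n$ bags in this way. Reject if some count exceeds $L$ or the counts sum to more than $2n$; this has probability at most $n/L!+1/n=o(1)$. Run the learner, with its polynomial time bound enforced, to get a classifier $h$. At least one part is still unused. Accept if $h$ is positive on some vector of that part and negative on all of $m$ fresh uniform vectors.

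If there is no clique, the two groups of $m$ vectors are independent and identically distributed given $h$. The test then accepts with probability at most $1/4$.

If there is a clique, let $S$ be the set of $L$ coordinates given by its vertices in the first $L$ parts, and let $f$ be their conjunction. Let $\cD_0$ be uniform on $\{0,1\}^k$ and $\cD_1$ uniform on $f^{-1}(1)$. Given $S$, each later part supplies one draw from $\cD_1$ and $m-1$ draws from $\cD_0$, all independent. Apart from the rejection event, each bag thus consists of $k$ independent draws from
\[
\cD=(1-1/k)\cD_0+(1/k)\cD_1 ,
\]
and $y$ counts the draws from $\cD_1$. All counts are correct unless some draw from $\cD_0$ satisfies $f$, which has probability at most $nk2^{-L}=o(1)$.

Hence $\err(h)\le1/(10k)$ with probability at least $3/4-o(1)$. In that case $\cD_1(h=0)\le1/10$ and $\cD_0(h=1)\le1/(5k)+2^{-L}=o(1/m)$. The test therefore accepts with probability at least $\frac34\cdot\frac9{10}-o(1)$. Its advantage exceeds $1/3$ for large $k$, contrary to the conjecture. \qed

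\end{document}
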